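\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Network-Independent Quantization Error for the\\
Distributed Subgradient Method with Malicious Attack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a distributed gradient method in which each agent sends one
deterministically rounded message per iteration and malicious agents add bounded
attack vectors to their states. The network is any fixed directed graph with lazy
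doubly stochastic weights. For smooth strongly convex costs of any condition
number, we prove linear convergence to a neighborhood of the solution, with a
radius that is sharp for small step sizes. The part of the radius due to rounding
depends on neither the size nor the topology of the network, although arbitrary
errors of the same magnitude can be amplified in proportion to the number of
agents. A maximum principle extends the bound to every individual agent. It also
shows that six bits per coordinate remove the rounding term altogether, on every
network. Finally, we treat convex costs that are neither smooth nor strongly
convex.
\end{abstract}

\section{Introduction}

In sensor networks and in distributed learning, $n$ agents often have to solve
\begin{equation}\label{eq:problem}
\min_{x\in\X} f(x)=\sum_{i=1}^n f_i(x),\qquad \X\subseteq\R^p,
\end{equation}
where only agent $i$ knows $f_i$. The links between agents carry finitely many
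bits, and some agents may tamper with their own estimates. The question is how far
these two effects move the network from the solution $x^*$.

Emiola and Enyioha \cite{EE} study this question for a subgradient method with
step size $\alpha$, a uniform quantizer of resolution $\Delta$, and additive
attack vectors $e(k)$. Their main theorem states convergence to a neighborhood of
radius
\begin{equation}\label{eq:old}
\sqrt6\,\Delta+\sqrt6\,\bar L\alpha+\sqrt3\,\|e(k)\|,
\end{equation}
under conditions that include $\frac{\mu+L}{3\mu L}\le\alpha\le\frac2{\mu+L}$.
Here $\mu$ and $L$ are the strong convexity and smoothness constants, and $\bar L$
bounds the local gradients on $\X$. This window is empty unless
$\kappa=L/\mu\le2+\sqrt3$. Inside it,
$\sqrt6\bar L\alpha\ge(\sqrt6-\sqrt2)\bar L/\mu>\bar L/\mu$. For $\mu$-strongly
convex $f_i$, every $x\in\X$ satisfies
$\mu\|x-x^*\|^2\le\frac1n\nabla f(x)^T(x-x^*)\le\bar L\|x-x^*\|$. Thus the
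neighborhood \eqref{eq:old} contains the whole feasible set, and the true radius
remains to be found.

The known bounds for a fixed deterministic quantizer with one message per gradient
step depend on the network, even without an attack. Nedi\'c et al.\ \cite{NOOT},
who also round the stored states and allow time-varying graphs, obtain $\Delta$
times a polynomial in $n$. The averaging step used in \cite{EE} was analyzed by
Frasca et al.\ \cite{FCFZ}, whose worst-case bounds depend on the spectrum of the
weight matrix. The closest result to ours is by El Chamie, Liu and Ba\c{s}ar
\cite{ELB}. They prove that pure averaging with symmetric, rational, diagonally
dominant weights ends within $O(\Delta)$ of consensus. Continuous-time analogues
appear in \cite{CDF,Frasca}. These results concern systems without inputs, so they
do not cover gradients or attacks.

Other methods change the communication scheme. Some run a complete averaging
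protocol between gradient steps \cite{Rikos,Wu}. Others use adaptive or random
quantizers and converge exactly when there is no attack \cite{DMR,MSL,Kovalev}.
The zooming scheme of \cite{CFFZ} is proved to work with a number of levels that
grows with $n$ and with the inverse spectral gap. The modulo scheme of
\cite{Moniqua} also needs more bits as the gap shrinks. One bit is enough if the
averaging is slowed down by a network-dependent factor \cite{LFXZ,Moniqua}.
Byzantine-robust methods such as \cite{GDH} address a different model, with
arbitrary messages, a limited number of attackers, and only the honest costs in
the objective.

\subsection{Contributions}

Let $\tau$ be the mixing time of the network and $\zeta$ the spread of the local
gradients at $x^*$. Let $\bar\eps$ and $\eps$ bound the mean and the root mean
square of the attack vectors.
\begin{itemize}
\item Theorem~\ref{thm:main} replaces \eqref{eq:old} by an absolute constant times
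\begin{equation}\label{eq:R}
R=\frac{\bar\eps}{\alpha\mu}
+\sqrt\kappa\,\Big(\sqrt p\,\Delta+\tau(\alpha\zeta+\eps)\Big).
\end{equation}
It holds for every $\kappa$, every $\alpha\le1/(8L)$ and attacks of arbitrary
sign, without bounded gradients. The coefficient of $\Delta$ does not involve the
network. Proposition~\ref{prop:lower} gives a matching lower bound.
\item Theorem~\ref{thm:agent} bounds the error of every individual agent.
\item Theorem~\ref{thm:bits} removes the term in $\Delta$ using six bits per
coordinate and iteration. The number six does not depend on the network, the costs
or the accuracy, and the averaging weights are unchanged.
\item Theorem~\ref{thm:convex} covers nonsmooth costs without strong convexity on
a box. The case without strong convexity is posed as an open problem in \cite{EE}.
\end{itemize}
We know of no earlier network-independent bound for this iteration in the presence
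of inputs. No argument that uses only the magnitude of the rounding errors can
give one (Example~\ref{ex:noise}). Our proofs use the fact that all messages lie
on a common grid.

Section~\ref{sec:problem} sets up the model, and Section~\ref{sec:analysis} states
three lemmas on quantized averaging. Section~\ref{sec:main} proves the theorems,
Section~\ref{sec:examples} gives lower bounds, and Section~\ref{sec:conclusion}
concludes. The lemmas are proved in the Appendix.

\subsection{Notation}

An array $Z\in\R^{n\times p}$ has rows $z_1,\dots,z_n$ and mean row $\bar z$. We
identify a vector with the array whose rows all equal it. Put
\[
\ip ZY=\frac1n\sum_i z_i^Ty_i,\qquad \|Z\|^2=\ip ZZ,\qquad
\|Z\|_1=\frac1n\sum_i\|z_i\|_1\le\sqrt p\,\|Z\|,
\]
and $\osc Z=\max_{i,j}\|z_i-z_j\|_\infty$. Let $J=\frac1n\mathbf1\mathbf1^T$ and
$\Pi=I-J$. The Euclidean projection onto $\X$ is $[\cdot]_\X$. We write
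$A\lesssim B$ if $A\le CB$, where $C$ is an absolute constant that may change from
line to line. When the time $k$ is omitted, a superscript $+$ denotes time $k+1$.

\section{Problem Formulation}\label{sec:problem}

Agent $i$ stores a state $z_i(k)$, transmits $q_i(k)=Q(z_i(k))$, and uses
$x_i(k)=[z_i(k)]_\X$ as its estimate. The update is
\begin{equation}\label{eq:alg}
z_i^+=z_i-q_i+\sum_jw_{ij}q_j
-\alpha\big(\nabla f_i(x_i)+L(z_i-x_i)\big)+e_i .
\end{equation}
For $\X=\R^p$ this is exactly the iteration of \cite{EE}. For other $\X$ we keep
the unprojected state and use Robinson's normal map \cite{Robinson}, as is done in
\cite{HPN} without quantization. Example~\ref{ex:proj} shows that a change of this
kind is needed. If the state itself is projected onto a general convex set, the
rounding error can be of order $\Delta/\sqrt{\alpha\mu}$.

\subsection{The Uniform Quantizer}

The map $Q$ rounds each coordinate to a nearest multiple of $\Delta$, with any
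rule for ties. We write $\delta=\sqrt p\,\Delta$, so that
$\|Q(Z)-Z\|\le\delta/2$. A quantizer with $b$ bits on an interval of length $\ell$
has $\Delta=\ell/2^b$. As in \cite{EE}, Theorems~\ref{thm:main}
and~\ref{thm:agent} take this interval large enough to contain the transmitted
values. Theorems~\ref{thm:bits} and~\ref{thm:convex} need no such hypothesis.

\subsection{Attack Model}

An honest agent has $e_i(k)=0$. Malicious agents may choose their vectors $e_i(k)$
jointly, with full knowledge of the system. We assume only that
\[
\bar\eps=\sup_k\Big\|\frac1n\sum_ie_i(k)\Big\|,\qquad
\eps=\sup_k\Big(\frac1n\sum_i\|e_i(k)\|^2\Big)^{1/2}
\]
are finite. If a fraction $\beta$ of the agents attack with vectors of norm at
most $\eps_0$, then $\bar\eps\le\beta\eps_0$ and $\eps\le\sqrt\beta\,\eps_0$.

\begin{assumption}\label{as:f}
The set $\X$ is nonempty, closed and convex. Each $f_i:\R^p\to\R$ is
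$\mu$-strongly convex and has an $L$-Lipschitz gradient.
\end{assumption}

\begin{assumption}\label{as:W}
The matrix $W=(w_{ij})$ is doubly stochastic, its directed graph is strongly
connected, and $w_{ii}\ge3/4$ for all $i$.
\end{assumption}

The agents can meet the last condition locally, by replacing $W$ with $(3I+W)/4$.
Fix any integer $\tau\ge1$ with
\[
\max_i\sum_j\big|(W^\tau)_{ij}-1/n\big|\le1/8,
\qquad\text{and put}\qquad T=\lceil33\tau\ln(8\tau)\rceil .
\]
For instance, $\tau=\lceil\ln(8\sqrt n)/(1-\sigma)\rceil$ works, where $\sigma$ is
the spectral norm of $W-J$.

Let $\zeta$ be the norm of the array with rows
$\nabla f_i(x^*)-\frac1n\nabla f(x^*)$, and let $\zeta_\infty$ be its largest
absolute entry. Put
\[
\nu=\alpha\zeta+\eps,\qquad
\nu_\infty=\alpha\zeta_\infty+\sup_{i,k}\|e_i(k)\|_\infty,
\qquad\text{so that }\nu\le\sqrt p\,\nu_\infty .
\]

\section{Convergence Analysis of Quantized Averaging with Inputs}
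\label{sec:analysis}

In this section Assumption~\ref{as:W} holds, $U(k)$ is an arbitrary sequence of
arrays, and
\begin{equation}\label{eq:avg}
Y(k)=Z(k)-(I-W)Q(Z(k)),\qquad Z(k+1)=Y(k)+U(k).
\end{equation}
The arrays $Y$ and $Z$ have the same mean. We write $s=\|\Pi Z\|$ for the
disagreement.

The step from $Z$ to $Y$ can increase $\|Z\|^2$, because two nearly equal states
may be rounded in opposite directions. A small correction restores monotonicity.
Define
\[
\varphi(Z)=\frac1n\sum_i\dist\big(z_i,\tfrac\Delta2\mathbb Z^p\big)^2,\qquad
D=\big(\|Z\|^2-\varphi(Z)\big)-\big(\|Y\|^2-\varphi(Y)\big).
\]
Then $0\le\varphi\le\delta^2/16$ and
$|\varphi(Z)-\varphi(Z')|\le\frac\delta2\|Z-Z'\|$. For $m\in\mathbb Z$ and
$|t-m\Delta|\le\Delta/2$, let
\[
h(t)=m\Delta+\min\big\{\tfrac\Delta2,\max\{-\tfrac\Delta2,2(t-m\Delta)\}\big\}.
\]
The function $h$ is $2$-Lipschitz, is constant near each rounding threshold, and
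satisfies $|h(t)-t|\le\Delta/4$. We apply it entrywise.

\begin{lemma}\label{lem:friction}
We have $D\ge\frac\Delta2\|h(Y)-h(Z)\|_1$. Moreover, $\|\Pi Y\|\le s+\delta/4$ and
$\|Y-Z\|^2\le D+\delta^2$.
\end{lemma}

Rounding therefore acts like friction: apart from chattering at a threshold, motion
dissipates energy in proportion to the distance traveled. This leads to the
following stability estimate.

\begin{lemma}\label{lem:iss}
There is a sequence $V(k)\ge s(k)^2/2$ with $V(0)\le4s(0)^2+2\delta^2$ and
\[
V^+\le\Big(1-\frac1{160\tau}\Big)V+\frac{\delta^2}\tau+100\tau\|U\|^2 .
\]
\end{lemma}

In particular, $\limsup_k s(k)\lesssim\delta+\tau\sup_k\|U(k)\|$. The network
amplifies the input but not the rounding. The last lemma controls individual
agents.

\begin{lemma}\label{lem:max}
Suppose that $\|u_i(t)\|_\infty\le\omega$ and $\|\bar u(t)\|_\infty\le\bar\omega$
for all $i$ and all $t<k$. Then, with $k_0=\max\{0,k-T\}$,
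\[
\osc Z(k)\le8^{-\lfloor k_0/\tau\rfloor}\osc Z(0)
+6\Delta+38\tau\omega+T\bar\omega .
\]
\end{lemma}

\section{Main Result}\label{sec:main}

Let $z^*=x^*-\nabla f(x^*)/(nL)$ and $r(k)=\|Z(k)-z^*\|$. Optimality of $x^*$
gives $[z^*]_\X=x^*$, and hence $\|x_i-x^*\|\le\|z_i-z^*\|$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0\ge1$ with the following property. Let
Assumptions~\ref{as:f} and~\ref{as:W} hold, let $0<\alpha\le1/(8L)$, and let $R$
be given by \eqref{eq:R}. Then, for every initial state, every attack and every
$k\ge0$, iteration \eqref{eq:alg} satisfies
\[
\Big(\frac1n\sum_i\|x_i(k)-x^*\|^2\Big)^{1/2}\le r(k)
\le C_0\big(e^{-\alpha\mu k/640}\,r(0)+R\big).
\]
\end{theorem}

\begin{proof}
Put $F_i(z)=\nabla f_i([z]_\X)+L(z-[z]_\X)$. The map $z\mapsto z-F_i(z)/L$ is a
projection followed by a gradient step of size $1/L$, so it is
$(1-1/\kappa)$-Lipschitz. Let $G$ have rows $G_i=F_i(z_i)-F_i(z^*)$, and let
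$g=\|G\|$. The inequality $\|z_i-z^*-G_i/L\|^2\le(1-1/\kappa)\|z_i-z^*\|^2$ gives
\begin{equation}\label{eq:coco}
2\ip G{Z-z^*}\ge\mu r^2+g^2/L,\qquad \|G_i\|\le2L\|z_i-z^*\|.
\end{equation}
Iteration \eqref{eq:alg} is \eqref{eq:avg} with
\begin{equation}\label{eq:input}
u_i=-\alpha G_i+\big(e_i-\alpha F_i(z^*)\big).
\end{equation}
Since $F_i(z^*)=\nabla f_i(x^*)-\frac1n\nabla f(x^*)$, the array in parentheses
has norm at most $\nu$, and its mean has norm at most $\bar\eps$.
Lemma~\ref{lem:iss} now yields
\begin{equation}\label{eq:V}
V^+\le\Big(1-\frac1{160\tau}\Big)V+\frac{\delta^2}\tau+200\tau\nu^2
+200\tau\alpha^2g^2 .
\end{equation}
Write $a=\|\bar z-z^*\|$, so that $r^2=a^2+s^2$, and put $\chi=\alpha L\tau$. We
will use
\begin{equation}\label{eq:budget}
\alpha L(\delta^2+\tau^2\nu^2)+\frac{\bar\eps^2}{\alpha\mu}\le\alpha\mu R^2 .
\end{equation}

\emph{Case 1: $\chi\le1/2000$.} We have $\bar z^+=\bar z+\bar u$ and
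$\bar z-z^*=(Z-z^*)-\Pi Z$. By \eqref{eq:coco},
\[
(a^+)^2\le a^2-\alpha\mu r^2-\frac\alpha Lg^2+2\alpha gs+2a\bar\eps
+2\alpha^2g^2+2\bar\eps^2 .
\]
Use $2\alpha gs\le\frac\alpha{2L}g^2+2\alpha Ls^2$, $s^2\le2V$,
$2a\bar\eps\le\frac{\alpha\mu}2a^2+\frac{2\bar\eps^2}{\alpha\mu}$ and
$\alpha L\le1/8$. This gives
\[
(a^+)^2\le\Big(1-\frac{\alpha\mu}2\Big)a^2-\frac\alpha{4L}g^2+4\alpha LV
+\frac{3\bar\eps^2}{\alpha\mu}.
\]
Let $\Lambda=a^2+1280\chi V$ and add $1280\chi$ times \eqref{eq:V}. The
coefficient of $g^2$ in the sum is $\frac\alpha L(256000\chi^2-\frac14)\le0$. The
net decrease in the $V$ term is $4\alpha LV=1280\chi V/(320\tau)$, and
$1/(320\tau)\ge\alpha\mu$. By \eqref{eq:budget},
$\Lambda^+\le(1-\alpha\mu/2)\Lambda+C\alpha\mu R^2$. Since
$\Lambda(0)\lesssim r(0)^2+\delta^2$,
\begin{equation}\label{eq:mean}
a(k)^2\lesssim(1-\alpha\mu/2)^kr(0)^2+R^2 .
\end{equation}
Next insert $g^2\le4L^2(a^2+2V)$ in \eqref{eq:V}. As $1600\chi^2\le1/320$,
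\[
V^+\le\Big(1-\frac1{320\tau}\Big)V+\frac C\tau(R^2+a^2).
\]
Because $\alpha\mu/2\le1/(640\tau)$, summing this recursion shows that $V(k)$ also
obeys the bound \eqref{eq:mean}. So does $r^2\le a^2+2V$.

\emph{Case 2: $\chi>1/2000$.} Now $1/\tau\lesssim\alpha L$, so \eqref{eq:budget}
gives
\begin{equation}\label{eq:budget2}
\delta^2/\tau+\tau\nu^2\lesssim\alpha\mu R^2 .
\end{equation}
Let $\Phi=r^2-\varphi(Z)+\delta^2$, which lies in $[r^2,r^2+\delta^2]$. Since $Y$
and $Z$ have the same mean,
\[
\Phi^+\le\Phi-D+2\ip{Y-z^*}U+\|U\|^2+\tfrac\delta2\|U\| .
\]
Here $\|U\|\le\alpha g+\nu$. By \eqref{eq:coco}, \eqref{eq:input} and
Lemma~\ref{lem:friction},
\[
2\ip{Y-z^*}U\le-\alpha\mu r^2-\frac\alpha Lg^2+2\alpha g\sqrt{D+\delta^2}
+2a\bar\eps+(2s+\delta/2)\nu .
\]
The three positive terms containing $g$ satisfy
\[
2\alpha g\sqrt{D+\delta^2}\le\frac{\alpha g^2}{4L}+4\alpha L(D+\delta^2),\qquad
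2\alpha^2g^2\le\frac{\alpha g^2}{4L},\qquad
\frac{\alpha\delta g}2\le\frac{\alpha g^2}{4L}+\frac{\alpha L\delta^2}4 .
\]
Also $4\alpha LD\le D$, and $\delta\nu+2\nu^2\lesssim\alpha\mu R^2$ by
\eqref{eq:budget2}. Bounding $2a\bar\eps$ as before, we obtain
\begin{equation}\label{eq:Phi}
\Phi^+\le\Phi-\frac{\alpha\mu}2r^2-\frac\alpha{4L}g^2+2s\nu+C\alpha\mu R^2 .
\end{equation}

If $\alpha\mu\tau\ge1$, take $\Lambda=\Phi$ and use
$2s\nu\le\frac{\alpha\mu}4r^2+4\alpha\mu\tau^2\nu^2$.

If $\alpha\mu\tau<1$, take $\Lambda=\Phi+\theta V$ with $\theta=1/(800\chi)<3$,
and add $\theta$ times \eqref{eq:V} to \eqref{eq:Phi}. The terms in $g^2$ cancel,
and
\[
2s\nu\le\frac{\theta V}{320\tau}+\frac{640\tau\nu^2}\theta,\qquad
\frac{\tau\nu^2}\theta=800\alpha L\tau^2\nu^2 .
\]

In both situations, \eqref{eq:budget} and \eqref{eq:budget2} give
$\Lambda^+\le(1-\alpha\mu/320)\Lambda+C\alpha\mu R^2$. Since $r^2\le\Lambda$ and
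$\Lambda(0)\lesssim r(0)^2+\delta^2$, the theorem follows.
\end{proof}

A mean square bound could hide a few agents with large errors. The next theorem
rules this out.

\begin{theorem}\label{thm:agent}
Let Assumptions~\ref{as:f} and~\ref{as:W} hold and let
$0<\alpha\le1/(8LT\sqrt p)$. Then
\[
\limsup_{k\to\infty}\max_i\|x_i(k)-x^*\|\lesssim R+\sqrt p\,\tau\nu_\infty .
\]
\end{theorem}

\begin{proof}
Let $P(k)=\max_i\|z_i(k)-z^*\|$. Then
\begin{equation}\label{eq:P}
P(k)\le r(k)+\sqrt p\,\osc Z(k).
\end{equation}
As long as $P\le P'$, relations \eqref{eq:coco} and \eqref{eq:input} allow
$\omega=\nu_\infty+2\alpha LP'$ and $\bar\omega=\bar\eps+2\alpha LP'$ in
Lemma~\ref{lem:max}. Since $38\tau\le T$,
\begin{equation}\label{eq:omega}
38\tau\omega+T\bar\omega\le38\tau\nu_\infty+T\bar\eps+4\alpha LTP' .
\end{equation}
The sequence $P\le\sqrt n\,r$ is bounded by Theorem~\ref{thm:main}. Take any
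$P'>\limsup P$, and apply Lemma~\ref{lem:max} from a starting time after which
$P\le P'$. This gives
\[
\limsup P\le C_0R+6\delta+38\sqrt p\,\tau\nu_\infty+\sqrt p\,T\bar\eps+P'/2 .
\]
Finally, $\sqrt p\,T\bar\eps\le\bar\eps/(\alpha\mu)\le R$. Let $P'$ decrease to
$\limsup P$.
\end{proof}

By Lemma~\ref{lem:max}, the messages of different agents differ by a bounded
number of grid steps when the inputs are small. Their last few binary digits then
determine them. We combine this fact with modulo coding \cite{Moniqua} and a
shrinking grid \cite{CFFZ,LFXZ}. Put
\[
R_0=\frac{\bar\eps}{\alpha\mu}+\sqrt{\kappa p}\,\tau\nu_\infty .
\]
This is the radius \eqref{eq:R} for $\Delta=0$, with $\nu$ replaced by its
entrywise bound.

\begin{theorem}\label{thm:bits}
Let Assumptions~\ref{as:f} and~\ref{as:W} hold and let
$0<\alpha\le1/(320C_0^2LT\sqrt{\kappa p})$. Let all agents start at the same
point. Choose $B_\infty\ge608C_0R_0$ and a positive
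$B_0\ge\max\{r(0),B_\infty\}$. Run \eqref{eq:alg} in stages $j=0,1,\dots$ of
$K=\lceil640\ln(4C_0)/(\alpha\mu)\rceil$ iterations each, with resolution
\[
\Delta_j=\frac{B_j}{8C_0\sqrt{\kappa p}},\qquad
B_j=\max\{2^{-j}B_0,B_\infty\}.
\]
Then the iteration can be carried out exactly when agent $i$ transmits only the
entries of $q_i/\Delta_j$ modulo $64$. Throughout stage $j$, every agent satisfies
$\|x_i(k)-x^*\|\le5C_0B_j$.
\end{theorem}

\begin{proof}
First suppose that the $q_i$ are transmitted in full. We show by induction that
$r\le B_j$ and $\osc Z\le16\Delta_j$ at the start of stage $j$. This holds for
$j=0$.

In stage $j$ we have $R\le R_0+B_j/(8C_0)\le B_j/(4C_0)$. By
Theorem~\ref{thm:main}, $r\le2C_0B_j$ throughout the stage, and
$r\le B_j/2\le B_{j+1}$ at its end.

We claim that $\osc Z\le23\Delta_j$ throughout the stage. If this holds before
time $k$, then \eqref{eq:P} gives $P\le5C_0B_j$ before time $k$. The hypotheses on
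$B_\infty$ and $\alpha$ imply
\[
38\tau\nu_\infty+T\bar\eps\le\frac{38R_0}{\sqrt{\kappa p}}\le\frac{\Delta_j}2,
\qquad 4\alpha LT\cdot5C_0B_j\le\frac{\Delta_j}2 .
\]
Lemma~\ref{lem:max} and \eqref{eq:omega} now give
$\osc Z(k)\le(16+6+1)\Delta_j$. This proves the claim and the bound on $P$. Since
$K\ge T+2\tau$, the same lemma gives
$\osc Z\le(\frac{16}{64}+7)\Delta_j\le16\Delta_{j+1}$ at the end of the stage. The
induction is complete.

Along this trajectory, corresponding entries of $q_i/\Delta_j$ and
$q_{i'}/\Delta_j$ are integers that differ by at most $24$. A receiver therefore
recovers each entry as the integer with the received residue that is nearest to its
own entry. By induction on $k$, the six-bit implementation follows the same
trajectory.
\end{proof}

The last theorem concerns the projected subgradient iteration of \cite{EE},
\begin{equation}\label{eq:sub}
x_i^+=\Big[x_i-Q(x_i)+\sum_jw_{ij}Q(x_j)-\alpha g_i+e_i\Big]_\X,\qquad
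g_i\in\partial f_i(x_i).
\end{equation}

\begin{theorem}\label{thm:convex}
Let Assumption~\ref{as:W} hold. Let $\X$ be a product of intervals with endpoints
in $\Delta\mathbb Z$, and let $B$ be its diameter. Let each $f_i:\R^p\to\R$ be
convex, with subgradients of norm at most $\bar L$ on $\X$. Start all agents at one
point of $\X$. Then, for all $\alpha>0$ and $K\ge1$, the average
$\hat x=\frac1K\sum_{k<K}\bar x(k)$ satisfies
\[
\frac{f(\hat x)-f(x^*)}n\le\frac{B^2}{2\alpha K}+\frac{\bar\eps B}\alpha
+C\Big(\bar L+\frac\eps\alpha\Big)
\Big(\sqrt p\,\Delta+\tau(\alpha\bar L+\eps)\Big).
\]
\end{theorem}

\begin{proof}
Let $Z$ have rows $x_i$, and define $Y$ by \eqref{eq:avg}. We first check that
$y_i\in\X$. Consider one coordinate, with upper endpoint $m$. If $q_i=m$, then
$y_i\le x_i\le m$. Otherwise $y_i\le q_i+\Delta/2+(m-q_i)/4\le m$. The lower
endpoint is symmetric.

Put $v_i=-\alpha g_i+e_i$, $u_i=x_i^+-y_i$ and $\nu'=\alpha\bar L+\eps$. Since
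$y_i\in\X$, both $\|u_i\|$ and $\|u_i-v_i\|$ are at most $\|v_i\|$. Hence
$\|U\|\le\nu'$, and Lemma~\ref{lem:iss} gives $s(k)\lesssim\delta+\tau\nu'$ for
all $k$. The projection inequality $(u_i-v_i)^T(x_i^+-x^*)\le0$ and convexity
give, respectively,
\[
(\bar u-\bar v)^T(\bar x-x^*)\le\nu'(s^++\nu'),\qquad
\bar g^T(\bar x-x^*)\ge\frac{f(\bar x)-f(x^*)}n-2\bar Ls .
\]
Expanding $\|\bar x+\bar u-x^*\|^2$, we find
\[
\frac{2\alpha}n\big(f(\bar x)-f(x^*)\big)
\le\|\bar x-x^*\|^2-\|\bar x^+-x^*\|^2+2\bar\eps B+C\nu'(\delta+\tau\nu').
\]
Sum over $k<K$ and apply Jensen's inequality.
\end{proof}

If each side of the box contains at most $2^b$ grid points, then \eqref{eq:sub}
uses $b$ bits per coordinate. Without an attack, the choice
$\alpha=B/(\bar L\sqrt{\tau K})$ gives the bound
$O(\bar LB\sqrt{\tau/K}+\bar L\sqrt p\,\Delta)$. The network affects the speed but
not the limiting accuracy.

\section{Examples and Lower Bounds}\label{sec:examples}

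We test the results on instances that can be solved by hand. The first statement
shows that \eqref{eq:R} is the true worst-case radius of \eqref{eq:alg} for small
step sizes. It uses the known fact that the minimizer of a sum of ill-conditioned
functions can lie far from the individual minimizers; see \cite{ZGH}.

\begin{proposition}\label{prop:lower}
Let $n$ and $p$ be even. Prescribe values with $\tau\ge12$, $\alpha\le1/(L\tau)$,
$\bar\eps\le\eps$ and $\zeta\ge L\delta$. There is an unconstrained quadratic
instance, whose parameters do not exceed these values, for which
$\limsup_k r(k)\gtrsim R$.
\end{proposition}

\begin{proof}
Take $W=(1-\gamma)I+\gamma J$ with $\gamma=3/\tau$. It satisfies
Assumption~\ref{as:W}, and $\tau$ is admissible because $2e^{-3}<1/8$. With
$A=2\mu L/(\mu+L)$ and $t=(\kappa-1)/(2\sqrt\kappa)$, put
\[
H_\pm=\begin{pmatrix}A&\pm At\\ \pm At&\mu+L-A\end{pmatrix},\qquad
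v_\pm=\begin{pmatrix}-t\\ \pm1\end{pmatrix},\qquad
\psi=\begin{pmatrix}0\\1\end{pmatrix}.
\]
The matrices have trace $\mu+L$ and determinant $\mu L$, so their eigenvalues are
$\mu$ and $L$. Repeat these blocks $p/2$ times and scale the vectors by
$\sqrt{2/p}$. Then
\[
\|\psi\|=1,\qquad\|v_\pm\|\ge\sqrt\kappa/2,\qquad v_+-v_-=2\psi,\qquad
H_\pm v_\pm=\pm\tfrac{\mu+L}2\psi .
\]
Assign each sign to half of the agents, and consider three instances.

(a) There is no attack. Agent $i$ has Hessian $H_\pm$ and starts at its own
minimizer $\pm\delta\psi/8$. All messages and gradients vanish, so nothing moves.
The point $x^*=\frac\delta8(\pm\psi-v_\pm)$ does not depend on the sign. The
gradients there are $\mp\frac{\delta(\mu+L)}{16}\psi$, so they sum to zero and have
norm at most $\zeta$. Hence $r\ge\sqrt\kappa\,\delta/16$.

(b) Take $f_i=\frac\mu2\|x\|^2$ and $e_i=\bar\eps\psi$. Then
$\bar z^+=(1-\alpha\mu)\bar z+\bar\eps\psi$, so
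$\limsup r\ge\bar\eps/(\alpha\mu)$.

(c) Take $f_i=\frac12x^TH_\pm x\mp\zeta\psi^Tx$ and $e_i=\pm\eps\psi$, so that
$x^*=0$. The trajectory is bounded by Theorem~\ref{thm:main}. Let
$(\tilde Z,\tilde\eta)$ be a limit point of the time averages of $(Z,Q(Z)-Z)$, and
let $H$ act on each row by its Hessian. Averaging the update gives
\[
\gamma\Pi(\tilde Z+\tilde\eta)+\alpha H\tilde Z=(\pm\nu\psi)_i .
\]
With $\tilde\eta$ replaced by $0$, this equation is solved by the array $Z^0$ with
rows $yv_\pm$, where $y=\nu/(\gamma+\alpha\frac{\mu+L}2)\ge\tau\nu/4$. The
difference $E=\tilde Z-Z^0$ satisfies $\alpha HE=-\gamma\Pi(E+\tilde\eta)$, so
$\ip{HE}{E+\tilde\eta}\le0$. The Cauchy--Schwarz inequality gives
$\ip{HE}E\le\ip{H\tilde\eta}{\tilde\eta}$, and thus
$\|E\|\le\sqrt\kappa\,\delta/2$. Therefore
$\limsup r\ge\|\tilde Z\|\ge\sqrt\kappa\,(\tau\nu/8-\delta/2)$.

The radius $R$ equals $80$ times the first bound, plus the second, plus $8$ times
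the third. One of the three bounds is therefore at least $R/89$.
\end{proof}

The next examples explain the hypotheses. In each of them $\kappa=1$ and there is
no attack.

\begin{example}[Errors that do not come from rounding]\label{ex:noise}
Let $p=1$, $f_i=\frac\mu2x^2$, $n\ge4$ and $\alpha\mu\le n^{-2}$. Let
$W=(3I+S)/4$, where $(Sz)_j=z_{j+1}$ cyclically. Then $R=\Delta$. Put
$\lambda=(3+e^{2\pi\mathrm i/n})/4$ and $\vartheta=\arg(\lambda-\alpha\mu)$.
Replace $q_j(k)$ by $z_j(k)+\frac\Delta2\cos(2\pi j/n+\vartheta k)$, an error no
larger than that of rounding. The resulting linear system has steady amplitude
\[
\frac\Delta2\cdot\frac{|1-\lambda|}{1-|\lambda-\alpha\mu|}\gtrsim n\Delta,
\]
because $|1-\lambda|\gtrsim1/n$ and
$1-|\lambda-\alpha\mu|\le1-\operatorname{Re}\lambda+\alpha\mu\lesssim n^{-2}$.
\end{example}

\begin{example}[Switching networks]
Let $p=1$ and group the agents into pairs $m=1,\dots,n/2$. Both agents of pair $m$
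have cost $\frac\mu2(x-(m+\frac12)\Delta)^2$, and their states are
$(m+\frac12)\Delta\pm\Delta/(16-8\alpha\mu)$. At each step, join the agents by a
path in increasing order of their states, with edge weights $1/8$. Adjacent agents
from different pairs send equal messages, and the two agents of each pair swap
states. Two paths thus alternate, and $r\gtrsim n\Delta$ forever, however small
$\alpha$ is. So the network must be fixed.
\end{example}

\begin{example}[Projecting the state]\label{ex:proj}
Consider \eqref{eq:sub} with $n=p=2$, $w_{12}=1/4$, $\Delta=1$, $x^*=(0,\frac12)$
and $f_i=\frac\mu2\|x-x^*\|^2$. Let $t=\sqrt{(2+\alpha\mu)/(256\alpha\mu)}$, and
let $\X$ be the triangle with vertices $x^*$ and $(t,\frac12\pm\frac1{16})$. Place
the agents at the last two vertices. Before projection, the upper agent moves to
the lower vertex plus $(-\alpha\mu t,-(2+\alpha\mu)/16)$. This vector is an outer
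normal of the lower edge, so the agent is projected onto the lower vertex. By
symmetry the agents swap places forever, at distance at least
$\Delta/(12\sqrt{\alpha\mu})$ from $x^*$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

On a fixed network, deterministic rounding costs the distributed gradient method an
error that does not depend on the network, even under a persistent attack. For small
step sizes we determined the whole convergence radius up to an absolute constant,
and we removed its rounding term with six bits per coordinate. We did not optimize
the constants, and we do not know whether the smaller step sizes in
Theorems~\ref{thm:agent} and~\ref{thm:bits} are necessary. The results concern
bounded additive attacks and do not cover arbitrary Byzantine messages.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:friction}}

We use piecewise linear functions attached to the grid points, in the spirit of
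Kru\v{z}kov's entropies \cite{Kruzkov} and of the Lyapunov function in \cite{ELB}.
For the first claim it suffices to take $p=1$ and $\Delta=1$. For $m\in\mathbb Z$
let
\[
a_m(t)=\max\{|t-m|,\tfrac14\},\qquad
c_m(t)=\min\{\tfrac14,\max\{-\tfrac14,t-m\}\}.
\]
Since $|a_m'|+|c_m'|=1$ almost everywhere,
\begin{equation}\label{eq:lip}
|a_m(t)-a_m(t')|+|c_m(t)-c_m(t')|\le|t-t'| .
\end{equation}
Put $t_i=z_i-(1-w_{ii})(q_i-m)$. If $q_i=m$, then $t_i=z_i$. If $q_i\ge m+1$, then
\[
z_i-m\ge t_i-m\ge w_{ii}(q_i-m)-\tfrac12\ge\tfrac14 .
\]
The case $q_i\le m-1$ is symmetric. In all cases,
\[
c_m(t_i)=c_m(z_i),\qquad a_m(t_i)=a_m(z_i)-(1-w_{ii})|q_i-m| .
\]
As $y_i-t_i=\sum_{j\ne i}w_{ij}(q_j-m)$, inequality \eqref{eq:lip} gives
\[
a_m(y_i)+|c_m(y_i)-c_m(z_i)|\le a_m(z_i)-|q_i-m|+\sum_jw_{ij}|q_j-m| .
\]
When we sum over $i$, the last two terms cancel because the columns of $W$ sum to
one.

Now sum over $|m|\le M$, where the integer $M$ exceeds all $|z_i|$ and $|y_i|$. On
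$[-M,M]$ we have $2\sum_mc_m=h$. The functions $\sum_ma_m(t)$ and
$t^2-\dist(t,\frac12\mathbb Z)^2$ differ there by a constant, since both are
continuous and have slope $2t_0$ within distance $1/4$ of each
$t_0\in\frac12\mathbb Z$. Hence $D\ge\frac12\|h(Y)-h(Z)\|_1$.

Return to general $p$ and $\Delta$. From $D\ge0$ and $\bar y=\bar z$ we get
$\|\Pi Y\|^2\le s^2+\delta^2/16$, which gives the second claim. For the third,
write $Q=Q(Z)$ and $A=Z-Y=(I-W)Q$. The matrix $4W-3I$ is doubly stochastic, so
$\|Q-4A\|\le\|Q\|$, that is, $\ip QA\ge2\|A\|^2$. Thus
\[
\|Z\|^2-\|Y\|^2=2\ip ZA-\|A\|^2\ge3\|A\|^2-\delta\|A\|\ge\|A\|^2-\delta^2/8,
\]
and so $D\ge\|A\|^2-\delta^2$. \qed

\subsection{Proof of Lemma \ref{lem:iss}}

The dissipation $D$ can vanish far from consensus. We therefore add a cross term
to the energy, as in the method of hypocoercivity \cite{Villani}.

The matrix $W^\tau-J$ has absolute row sums at most $1/8$ and absolute column sums
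at most $2$, so its spectral norm is at most $1/2$. Submultiplicativity gives
\begin{equation}\label{eq:sums}
\sum_{t\ge0}\|W^t-J\|_{\infty\to\infty}\le3\tau,\qquad
\sum_{t\ge0}\|W^t-J\|_{2\to2}^2\le2\tau .
\end{equation}
Write $Q=Q(Z)$, and define two arrays of mean zero by
\[
\xi^+=W\xi+\Pi U,\quad\xi(0)=\Pi Z(0);\qquad
\rho^+=W\rho+\Pi(Q-Z),\quad\rho(0)=0 .
\]
Since $Z^+=WZ-(I-W)(Q-Z)+U$, induction gives $\Pi Z=\xi-(I-W)\rho$. Together with
\eqref{eq:sums}, this shows that
\begin{equation}\label{eq:rho}
\rho^+-\rho=\Pi Q-\xi,\qquad \max_i\|\rho_i\|_\infty\le2\tau\Delta .
\end{equation}

\emph{The cross term.} Let $\Theta=\ip\rho{h(Z)}$. Then
$|\Theta|\le2\tau\delta(s+\delta/4)\le\tau(s^2+2\delta^2)$, and
\[
\Theta^+-\Theta=\ip{\Pi Q-\xi}{\Pi h(Z)}+\ip{\rho^+}{h(Z^+)-h(Z)} .
\]
The first term is $\ip{\Pi Z+A}{\Pi Z+A'}$ with $\|A\|\le\|\xi\|+\delta/2$ and
$\|A'\|\le\delta/4$. It is at least $\frac12s^2-\frac34(\|A\|+\|A'\|)^2$. For the
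second term, Lemma~\ref{lem:friction} gives
$\|h(Z^+)-h(Z)\|_1\le2D/\Delta+2\sqrt p\,\|U\|$. Hence
\begin{equation}\label{eq:Theta}
\Theta^+-\Theta\ge\tfrac12s^2-2\|\xi\|^2-\delta^2-4\tau D-4\tau\delta\|U\| .
\end{equation}

\emph{The linear part.} Let $N=\sum_{t\ge0}\|W^t\xi\|^2$, which is at most
$2\tau\|\xi\|^2$. The triangle inequality and \eqref{eq:sums} give
\begin{equation}\label{eq:N}
N^+\le\Big(\sqrt{N-\|\xi\|^2}+\sqrt{2\tau}\,\|U\|\Big)^2
\le N-\tfrac12\|\xi\|^2+10\tau^2\|U\|^2 .
\end{equation}

\emph{The energy.} Let $E=s^2-\varphi(Z)$. By Lemma~\ref{lem:friction} and the
Lipschitz bound on $\varphi$,
\begin{equation}\label{eq:E}
E^+\le E-D+(2s+\delta)\|U\|+\|U\|^2 .
\end{equation}

Now put $V=E+\delta^2+(5N-\Theta)/(20\tau)$. The bounds above give
\[
s^2/2\le V\le2(s^2+\|\xi\|^2+\delta^2),
\]
and $\|\xi(0)\|=s(0)$ gives the bound on $V(0)$. Combining
\eqref{eq:Theta}--\eqref{eq:E},
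\[
V^+-V\le-\frac45D-\frac{s^2+\|\xi\|^2}{40\tau}+\frac{\delta^2}{20\tau}
+2s\|U\|+\frac65\delta\|U\|+\frac72\tau\|U\|^2 .
\]
We have $D\ge0$, $2s\|U\|\le s^2/(80\tau)+80\tau\|U\|^2$ and
$\frac65\delta\|U\|\le\delta^2/(2\tau)+\tau\|U\|^2$. The lemma follows from
$s^2+\|\xi\|^2\ge V/2-\delta^2$. \qed

\subsection{Proof of Lemma \ref{lem:max}}

It suffices to take $p=1$ and $\Delta=1$. With $\xi$ and $\rho$ as above, put
\[
M=\max_{j,\;k_0\le t\le k}\big(\bar z(t)+\xi_j(t)\big),\qquad
A=1+16\tau\omega,\qquad m=\lceil M+\tfrac12+A\rceil .
\]
We claim that $q_i(k)\le m$ for every $i$.

The claim gives $z_i(k)\le M+3+16\tau\omega$. Applied to $-Z$, it gives
$z_i(k)\ge M'-3-16\tau\omega$, where $M'$ is the corresponding minimum. On
$[k_0,k]$ the mean $\bar z$ varies by at most $T\bar\omega$. By \eqref{eq:sums},
$\xi(t)$ is entrywise within $3\tau\omega$ of $W^t\Pi Z(0)$, whose entries lie
between the extreme entries of $W^{k_0}\Pi Z(0)$. Multiplication by $W^\tau$
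reduces the oscillation by a factor of at least $8$. Hence
\[
M-M'\le T\bar\omega+6\tau\omega+8^{-\lfloor k_0/\tau\rfloor}\osc Z(0),
\]
and the lemma follows.

To prove the claim, subtract $m$ from all states, so that $m=0$. By
\eqref{eq:rho}, $q_i=\bar q+\xi_i+\rho_i^+-\rho_i$, and $\bar q\le\bar z+\frac12$.
Thus, for every agent $i$ and every integer interval
$\mathcal I\subseteq[k_0,k]$,
\begin{equation}\label{eq:area}
\sum_{t\in\mathcal I}q_i(t)\le4\tau-A|\mathcal I| .
\end{equation}
Let $\lambda=1/(32\tau)$ and $\pi_t=(1+\lambda)^{t-k_0}$, and define
\[
S_j(t_1,t_2)=\sum_{t=t_1}^{t_2}\pi_tq_j(t),\qquad k_0\le t_1\le t_2\le k .
\]
Suppose the claim fails. Then the maximum $S$ of these sums over all
$(j,t_1,t_2)$ is at least $\pi_k$. Choose a maximizer $(i,t_1,t_2)$ with $t_2$
smallest, and among these with $t_1$ smallest. Let $l=t_2-t_1+1$.

\emph{The window is short.} Every prefix sum $S_i(t_1,t)$ with $t\le t_2$ is
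nonnegative, since deleting a negative prefix would increase the sum. As $1/\pi_t$
decreases, Abel summation gives $\sum_{t=t_1}^{t_2}q_i(t)\ge0$. By
\eqref{eq:area}, $l\le4\tau/A$, and therefore
\begin{equation}\label{eq:short}
\lambda l\le\tfrac18,\qquad\omega l\le\tfrac14 .
\end{equation}
By \eqref{eq:area} again, every unweighted suffix sum is at most $4\tau$. As
$\pi_t$ increases, Abel summation gives
\begin{equation}\label{eq:S}
S\le4\tau\pi_{t_2}.
\end{equation}

\emph{The window starts after $k_0$.} If $k_0=0$, then
$q_i(0)\le M+\frac12\le-1$, so $t_1=0$ would give a negative prefix. If $k_0>0$,
then $k-k_0=T$ and $\pi_k\ge e^{T/(33\tau)}\ge8\tau$. In that case $t_1=k_0$ would
give $S\le4\tau e^{1/8}<\pi_k$. So $t_1>k_0$ in both cases.

The messages are integers, so the choice of the maximizer forces $q_i(t_2)\ge1$
and $q_i(t_1-1)\le-1$. With \eqref{eq:short}, this gives
\begin{equation}\label{eq:jump}
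\Gamma:=\pi_{t_2}q_i(t_2)-\pi_{t_1-1}q_i(t_1-1)
\ge\big(1+(1+\lambda)^{-l}\big)\pi_{t_2}\ge\tfrac{15}8\pi_{t_2}.
\end{equation}

\emph{Agent $i$ rises more than its neighbors allow.} Consider
\[
\Sigma=\sum_{t=t_1-1}^{t_2-1}\pi_t\big(z_i(t+1)-z_i(t)\big).
\]
We have $S_i(t_1-1,t_2-1)=S-\Gamma$ and $S_j(t_1-1,t_2-1)\le S$ for all $j$. The
update $z_i^+-z_i=\sum_{j\ne i}w_{ij}(q_j-q_i)+u_i$ and \eqref{eq:short} give
\[
\Sigma\le\tfrac14\Gamma+\tfrac14\pi_{t_2}.
\]
On the other hand, $\hat z=z_i-\frac12$ satisfies $q_i-1\le\hat z\le q_i$.
Summation by parts and \eqref{eq:S} give
\[
\Sigma=\pi_{t_2}\hat z(t_2)-\pi_{t_1-1}\hat z(t_1-1)
-\frac\lambda{1+\lambda}\sum_{t=t_1}^{t_2}\pi_t\hat z(t)
\ge\Gamma-\pi_{t_2}-\lambda S\ge\Gamma-\tfrac98\pi_{t_2}.
\]
The two bounds imply $\Gamma\le\frac{11}6\pi_{t_2}$. Since
$\frac{11}6<\frac{15}8$, this contradicts \eqref{eq:jump}. \qed

\end{document}
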